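\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,dsfont,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\vc}[1]{\underline{\smash{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\delay}{\operatorname{delay}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{On the Price of Concurrency in\\ Cost-Aware Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cost-Aware Sequential Hypothesis Testing (CASHT), a decision-maker pays for the time its sensing actions run and may cancel slow ones. We let actions run concurrently and determine how much more must be paid, in the worst case, for a fast decision. We assume that the sample distributions come from a fixed finite family whose likelihood ratios have a finite moment of order above one, that latencies are independent of the hypothesis and the samples, and that no action runs longer than $T$. The answer is a sharp threshold $K^*>1$ that depends only on the family. For any $K>K^*$, every test of $H$ hypotheses can be simulated exactly at $K$ times its expected cost with expected delay $O(T\log H)$, uniformly in the actions, prices, latency distributions, and error probability. For any $K<K^*$ and any fixed error probability, there are instances, with superpolynomially many actions, in which every test within a factor $K$ of the optimal cost has expected delay $TH^{\Omega(1)}$. The threshold has a single-letter expression in terms of tests of power one. It equals $(1-p)/(1-2p)$ for binary answers that are flipped with probability $p$.
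\end{abstract}

\section{Introduction}

In hypothesis testing, a Decision-Maker (DM) uses noisy samples to choose among competing explanations. Wald showed that many samples are saved by deciding when to stop as the data arrive \cite{Wald}. Chernoff added the choice of which experiment to run next \cite{Chernoff}, and his active model underlies a large literature on controlled sensing, e.g., \cite{NJ,Nitinawarat,Gan}. Most of this literature counts samples and calls the count the detection delay.

Vershinin, Cohen, and Gurewitz \cite{VCG} replaced the count by the cost actually incurred. In their CASHT model, an action runs for a random time, the DM pays for that time, and a slow action may be canceled. They found the optimal cost of a fixed instance to first order as the error probability vanishes. Their DM runs one action at a time, so its total cost is also its wall-clock delay. Prices and waiting times are combined in \cite{Li} for two hypotheses, again with serial queries.

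A network controller, however, can send a second query before the first returns. Cost and delay then become competing objectives. A cheap test chooses each action in light of all earlier samples, whereas a fast test must launch most actions before those samples arrive. How much of the economy of a serial test survives when a fast decision is required?

Answers are known in several special settings. For two hypotheses and vanishing error, three stages are asymptotically as efficient as full adaptivity \cite{Lorden}; see also \cite{Bartroff}. With noise, the tradeoff between rounds and queries has been studied for particular tasks, such as the OR function \cite{GoyalSaks}. For $H$ arbitrary hypotheses and \emph{noiseless} tests, Ghuge, Gupta, and Nagarajan \cite{GGN}, improving on \cite{EKM}, come within a factor $O(\log H)$ of the adaptive cost in $O(\log H)$ rounds. Their algorithm runs in polynomial time, while we do not restrict computation. For general noisy instances, we know of no published result that attains a constant factor in logarithmic time or identifies the best such factor.

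Noise is the main obstacle. Without it, the DM can predict the answers and run ahead, since every failed majority prediction halves the set of hypotheses. With noise, a constant fraction of the predictions fail even when the true hypothesis is known, and each failure may redirect the test. We show that the DM can \emph{draw the noise in advance}. It invents a sample, proceeds as if the sample were real, and meanwhile spends real samples to check that the invention may be kept. The expected length of the best such check is exactly the price of concurrency.

Our contributions are as follows. They hold for any fixed finite family of sample distributions with a mild moment condition, for uninformative latencies, and with a cap $T$ on the running time of an action.
\begin{itemize}
\item \textbf{A single-letter threshold.} We define a constant $K^*\in(1,\infty)$ of the family and evaluate it for binary symmetric noise (Proposition~\ref{prop:K}).
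\item \textbf{Exact simulation in logarithmic time.} For $K>K^*$, any policy, designed or learned, can be run with expected delay $O(T\log H)$ at $K$ times its expected cost, without changing the law of its decision under any hypothesis (Theorem~\ref{thm:ach}). This order of delay is optimal in the worst case (Proposition~\ref{prop:log}).
\item \textbf{A matching converse.} For $K<K^*$, some instances with many actions force delay $TH^{\Omega(1)}$ on \emph{every} policy whose cost is within a factor $K$ of optimal. A superpolylogarithmic bound holds at the same threshold in the classic model with equal costs (Theorem~\ref{thm:conv}).
\end{itemize}

Several ingredients have precedents. Drafting and correcting comes from speculative decoding \cite{Leviathan}, where the verifier can evaluate the target distribution; ours cannot. We use tests of power one \cite{RobbinsSiegmund} and a simple Bernoulli factory \cite{KeaneOBrien}. Random walks are used to check noisy answers in \cite{Feige} and to simulate one noisy oracle by another in \cite{BDB}. Corrections are charged to information in interactive compression \cite{BBCR}. Our hard instance draws on pointer chasing \cite{NW}, cheat sheets \cite{ABK}, and the approximate index function of \cite{BDB}.

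\section{System Model}

\subsection{Notation}
Vectors are underlined, their products are componentwise, and $\|\cdot\|$ is the maximum norm. Logarithms are natural, and $x^+=\max\{x,0\}$. For an event $E$, we write $\E[X;E]$ for $\E[X\ind{E}]$. The Kullback-Leibler divergence is $\mathcal{D}(\cdot\|\cdot)$.

\subsection{Model}
Fix a \emph{noise family} $\mathcal{F}=\{f_\sigma\}_{\sigma\in\Sigma}$ of densities on a standard Borel space. We call $\sigma$ a \emph{type}. An \emph{instance} consists of a set $\mathcal{H}$ of $H\geq2$ hypotheses, a finite action set $\mathcal{A}$, and a cap $T>0$. Action $a$ has a type $a(h)\in\Sigma$ under each hypothesis $h$, a latency $C_a>0$ with distribution function $F_a$, and a price $w_a>0$ per unit time. The DM knows the instance. The true hypothesis $\theta$ is uniform on $\mathcal{H}$.

The DM may launch an \emph{attempt} of any action at any time. Any number of attempts, including several of the same action, may run together. An attempt of $a$ draws a fresh copy of $C_a$. If it is canceled at age $t<C_a$, it costs $w_at$ and returns nothing. Otherwise, it costs $w_aC_a$ and returns a sample from $f_{a(\theta)}$.

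A \emph{policy} $\Gamma$ may be randomized. It launches finitely many attempts in any bounded interval and cancels each by age $T$. Almost surely, it stops at a finite time, cancels all running attempts, and declares $\hat\theta$. We write $\cost(\Gamma)$ for its expected total cost, $\delay(\Gamma)$ for its expected stopping time, and $p_e(\Gamma)=\P(\hat\theta\neq\theta)$. Our benchmark is
\[
\OPT(\delta)\triangleq\inf\{\cost(\Gamma):p_e(\Gamma)\leq\delta\}.
\]

As in \cite{VCG}, retrying $a$ with deadline $t$ takes expected time $\kappa_a(t)=\E[\min\{C_a,t\}]/F_a(t)$ per sample. Let $c_a\triangleq w_a\inf_{0<t\leq T}\kappa_a(t)$. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item (Finite Noise Family) $2\leq|\Sigma|<\infty$. The densities are positive and define distinct distributions, and for some $s_0>0$, $\int f_\sigma^{1+s_0}f_{\sigma'}^{-s_0}<\infty$ for all $\sigma,\sigma'$.
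\item (Uninformative Latencies) The latencies are independent of one another, of $\theta$, and of the samples. The samples are independent given $\theta$.
\item (Positive Costs) $0<c_a<\infty$ for every action.
\end{enumerate}
Assumption (A1) holds for finite channels with distinct positive rows, and for finite sets of Gaussian or exponential densities. It places no restriction on the maps $h\mapsto a(h)$.

A \emph{serial test} is a classic active test, which takes one sample at a time from actions $A_1,\dots,A_N$. The next lemma, which adapts the restart argument of \cite{LSZ}, shows that concurrency cannot reduce the cost.

\begin{lemma}\label{lem:serial}
For every policy $\Gamma$, there is a serial test with the same joint law of $(\theta,\hat\theta)$ and with $\E[\sum_{n=1}^Nc_{A_n}]\leq\cost(\Gamma)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:serial}.
\end{IEEEproof}
Thus, $\OPT(\delta)$ is the optimum of the fixed-cost problem in \cite{VCG} with costs $\{c_a\}$.

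\section{The Price of Concurrency}

Let $\P_\sigma$ be the law of i.i.d.\ samples $X_1,X_2,\ldots\sim f_\sigma$. Fix a type $g$, which will play the role of a guess, and let
\[
\vc{\ell}(x)\triangleq\big(f_\sigma(x)/f_g(x)\big)_{\sigma\neq g},\qquad
\vc{\Lambda}_t\triangleq\prod_{i=1}^t\vc{\ell}(X_i).
\]
Stopping times may be randomized and take values in $\{0,1,\dots,\infty\}$. For $\vc{\beta}$ with positive components, define
\[
\phi_g(\vc{\beta})\triangleq\inf\big\{\E_g[\tau]:\ \P_\sigma(\tau<\infty)\leq\beta_\sigma\text{ for all }\sigma\neq g\big\}.
\]
This is the least expected length of a test that always confirms a correct guess, and confirms with probability at most $\beta_\sigma$ when the type is $\sigma$. Our threshold is
\begin{equation}\label{eq:K}
K^*\triangleq\max_{g\in\Sigma}\ \E_{X\sim f_g}\big[\phi_g(\vc{\ell}(X))\big].
\end{equation}

We use two standard facts. Let $\rho\triangleq\max_{\sigma\neq\sigma'}\int\sqrt{f_\sigma f_{\sigma'}}<1$. Wald's likelihood ratio identity, and Markov's inequality applied to $\sqrt{\Lambda_{t,\sigma}}$, give
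\begin{equation}\label{eq:basic}
\P_\sigma(\tau<\infty)=\E_g[\Lambda_{\tau,\sigma};\tau<\infty],\qquad
\P_g(\|\vc{\Lambda}_t\|>b)\leq|\Sigma|\,b^{-1/2}\rho^t.
\end{equation}
Hence, for $b\in(0,1]$, the time $\nu_b\triangleq\min\{t:\|\vc{\Lambda}_t\|\leq b\}$ satisfies
\begin{equation}\label{eq:nu}
\P_\sigma(\nu_b<\infty)\leq b\quad(\sigma\neq g),\qquad
\P_g(\nu_b>t)\leq|\Sigma|\,b^{-1/2}\rho^t.
\end{equation}

\begin{proposition}\label{prop:K}
Each $\phi_g$ is finite, convex, nonincreasing, and continuous. Moreover,
\[
1<\max_{g\neq\sigma}\frac{\E_g\big[(\ln(f_g(X)/f_\sigma(X)))^+\big]}{\mathcal{D}(f_g\|f_\sigma)}\leq K^*<\infty.
\]
For the binary symmetric channel with crossover probability $p\in(0,1/2)$, we have $K^*=(1-p)/(1-2p)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:K}.
\end{IEEEproof}

Our two main results are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

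\begin{theorem}[Achievability]\label{thm:ach}
Assume (A1)--(A3) and let $K>K^*$. There is a constant $\Xi$, depending only on $\mathcal{F}$ and $K$, with the following property. For every instance and every policy $\Gamma$ of finite cost, there is a policy $\Gamma'$ whose decision has the same law as that of $\Gamma$ under every hypothesis, and
\[
\cost(\Gamma')\leq K\cost(\Gamma),\qquad \delay(\Gamma')\leq\Xi\,T\ln H.
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $\mathcal{F}$ satisfy (A1), and fix $1\leq K<K^*$ and $\delta\in(0,1)$. There is $\gamma>0$ such that, for every large $H$, some instance with at most $H$ hypotheses, all latencies equal to $T$, and $0<\OPT(\delta)<\infty$ has the following property:
\[
p_e(\Gamma)\leq\delta\ \text{ and }\ \cost(\Gamma)\leq K\OPT(\delta)
\quad\Longrightarrow\quad \delay(\Gamma)\geq TH^\gamma.
\]
If all prices must also be equal, the same holds with $H^\gamma$ replaced by $e^{\gamma\sqrt{\ln H}}$. In both cases, the instances have a number of actions that is superpolynomial in $H$.
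\end{theorem}

No constant factor in the cost improves the order of the delay in Theorem~\ref{thm:ach}.

\begin{proposition}\label{prop:log}
Let $\mathcal{F}$ satisfy (A1), and fix $K\geq1$ and $\delta\in(0,1)$. For every large $H$, there is an instance with $H$ hypotheses and $0<\OPT(\delta)<\infty$ in which $p_e(\Gamma)\leq\delta$ and $\cost(\Gamma)\leq K\OPT(\delta)$ imply $\delay(\Gamma)=\Omega(T\ln H)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:log}.
\end{IEEEproof}

Applying Theorem~\ref{thm:ach} to a nearly optimal policy gives the following summary.

\begin{corollary}[Cost-Delay Transition]
Fix $\mathcal{F}$ and $\delta\in(0,1)$. For an instance with $0<\OPT(\delta)<\infty$, consider the infimum of $\delay(\Gamma)/T$ subject to $p_e(\Gamma)\leq\delta$ and $\cost(\Gamma)\leq K\OPT(\delta)$. Under (A1)--(A3), its supremum over instances with at most $H$ hypotheses is $\Theta(\log H)$ if $K>K^*$, and is at least $H^{\Omega(1)}$ if $1\leq K<K^*$.
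\end{corollary}

For example, if one binary answer in ten is flipped, any surcharge above $12.5\%$ buys logarithmic delay on every instance, and no smaller surcharge does. Since $K^*\to\infty$ as $p\to1/2$, no single factor serves all noise families.

\section{Adapting Serial Tests to Concurrent Sensing}\label{sec:ach}

Fix $\eps\in(0,1)$ with $(1+\eps)^2(K^*+\eps)<K$. In this section, the constants $\xi,\zeta>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\mathcal{F}$ and $\eps$.

\subsection{Drafting a Sample}
Consider binary symmetric noise, and suppose that the DM guesses that the true answer is $0$. It drafts the answer $1$ with probability $p$ and keeps such a draft without checking. It keeps a draft of $0$ once the real zeros outnumber the real ones. If the guess is right, this always happens, after $1/(1-2p)$ samples on average. If the guess is wrong, it happens with probability $p/(1-p)$, so the answer $0$ is kept with the correct total probability $p$. The next lemma extends this idea to every family and makes it terminate.

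\begin{lemma}\label{lem:draft}
For every $g\in\Sigma$ and $\mu\in(0,1)$, there is a procedure that draws a draft $Z\sim f_g$ and then reads a random number $S$ of samples from an unknown $f_\sigma$. It either \emph{confirms}, with output $Y=Z$, or \emph{overrules}, with some output $Y$. It has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Y\sim f_\sigma$ for every $\sigma$. The pair formed by $Y$ and the verdict has a positive density under every $\sigma$.
\item $\P_g(\mathrm{overrule})\leq2\mu$, and $\P_\sigma(\mathrm{overrule})\geq\xi$ for $\sigma\neq g$. Also, $\P_\sigma(S\geq1)\geq\xi$ for every $\sigma$.
\item $\E_g[S;\mathrm{confirm}]\leq K^*+\eps$ and $\P_g(S>t,\mathrm{confirm})=O(e^{-\Omega(t)})$.
\item $\E_g[S;\mathrm{overrule}]=O(\mu\ln(e/\mu))$, and $\E_\sigma[S]=O(\ln(e/\mu))$ for $\sigma\neq g$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:draft}.
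\end{IEEEproof}

\subsection{The Reference Process}
Let $\Gamma_0$ be the serial test given by Lemma~\ref{lem:serial}. An action whose type is the same under all hypotheses can be simulated for free. Among actions with the same map $a(\cdot)$, only one with the least $c_a$ is needed. We may therefore assume that the maps are nonconstant and distinct, so $|\mathcal{A}|\leq|\Sigma|^H$. Let $V=\E[\sum_{n\leq N}c_{A_n}]\leq\cost(\Gamma)$. If $V=0$, no sampling is needed. Otherwise, set
\[
B\triangleq\eta V/\ln H,
\]
where $\eta\in(0,1)$ is chosen at the end.

We first use cancellation to fit the actions into slots of length $T$. Choose $T_a\leq T$ with $w_a\kappa_a(T_a)\leq(1+\eps)c_a$, and let $q_a=F_a(T_a)$. A \emph{volley} consists of $j_a=\lceil\eps/q_a\rceil$ simultaneous attempts with deadline $T_a$. It delivers the sample of the lowest-numbered attempt that returns, if there is one. Its expected cost is $v_a=j_aq_aw_a\kappa_a(T_a)$. Since $(j_a-1)q_a<\eps$, its success probability is
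\[
s_a=1-(1-q_a)^{j_a}\geq j_aq_a(1-\eps/2)\geq j_aq_a/(1+\eps).
\]
Thus,
\begin{equation}\label{eq:volley}
s_a\geq\eps/2,\qquad v_a/s_a\leq(1+\eps)^2c_a.
\end{equation}
Call $a$ \emph{light} if $v_a<B$ and \emph{heavy} otherwise. A \emph{request} for a light action is a volley. A request for a heavy action is a volley with probability $B/v_a$, and does nothing otherwise. The \emph{weight} of a request is its expected cost, $b_a=\min\{v_a,B\}$. In both cases, the expected weight spent per delivered sample is $v_a/s_a$.

The \emph{reference process} runs $\Gamma_0$ and produces its $n$th sample $Y_n$ by a \emph{job}. Let $\mathcal{G}_{n-1}$ consist of the random seed of $\Gamma_0$ and the outcomes of the earlier jobs. It determines $A_n$.
\begin{itemize}
\item If $A_n$ is heavy, the job takes one real sample $Y_n$, which is its outcome.
\item If $A_n$ is light, let $g_n$ be the most probable value of $A_n(\theta)$ given $\mathcal{G}_{n-1}$, and let $\mu_n=\P(A_n(\theta)\neq g_n\mid\mathcal{G}_{n-1})$. The job runs the procedure of Lemma~\ref{lem:draft} with $(g_n,\mu_n)$. Its outcome is $Y_n$ together with the verdict.
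\end{itemize}
By part (a), the posterior always has full support, so $\mu_n\in(0,1)$. Also by part (a), $\Gamma_0$ sees samples with exactly their original law under every hypothesis.

A job obtains its samples by consuming requests one at a time. Let $R_n$ be the number that job $n$ consumes. A light job is \emph{good} if $A_n(\theta)=g_n$ and it confirms, and is \emph{bad} otherwise.

\begin{lemma}\label{lem:bad}
$\E\big[\sum_{n\,\mathrm{bad}}R_n\big]=O(\ln H)$.
\end{lemma}
\begin{IEEEproof}
Condition on $\mathcal{G}_{n-1}$ with $A_n$ light, and write $\mu=\mu_n$. The numbers of requests per sample are independent of the samples and have mean at most $2/\eps$. By part (d), $\E[R_n;\mathrm{bad}\mid\mathcal{G}_{n-1}]=O(\mu\ln(e/\mu))$. Let $I_n$ be the mutual information between $\theta$ and the outcome of job $n$ under this conditioning. The chain rule gives $\E[\sum_{n\leq N}I_n]\leq\ln H$, so it suffices to show that $I_n=\Omega(\mu\ln(e/\mu))$.

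By part (b), the job overrules with probability at most $3\mu$ overall, and with probability at least $\xi$ given any type other than $g_n$. The divergence from $\mathrm{Bernoulli}(x)$ to $\mathrm{Bernoulli}(y)$ is at least $x\ln(1/y)-\ln2$. For $\mu$ below a small constant $\mu_0$, the verdict alone therefore gives
\[
I_n\geq\mu\big(\xi\ln(1/(3\mu))-\ln2\big)\geq(\xi/2)\,\mu\ln(e/\mu).
\]
If $\mu\geq\mu_0$, then two distinct types $\sigma,\sigma'$ each have posterior probability at least $\mu_0/|\Sigma|$. Pinsker's inequality, applied to $Y_n$, gives $I_n\geq(\mu_0/|\Sigma|)\|f_\sigma-f_{\sigma'}\|_{\mathrm{TV}}^2=\Omega(1)$, while $\mu\ln(e/\mu)\leq1$.
\end{IEEEproof}

Let $W=\sum_{n\leq N}b_{A_n}R_n$. We bound the good jobs by part (c) and \eqref{eq:volley}, the heavy jobs by \eqref{eq:volley}, and the bad jobs by Lemma~\ref{lem:bad}. This yields
\begin{equation}\label{eq:W}
\E[W]\leq(1+\eps)^2(K^*+\eps)V+O(B\ln H).
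\end{equation}

\subsection{The Concurrent Policy}
Policy $\Gamma'$ keeps a list of jobs for steps $1,2,\dots$. A job is \emph{open} while it needs more samples. An open light job has the provisional outcome $(Z,\mathrm{confirm})$, where $Z$ is its draft. Each listed job is the one that the reference process would create after the outcomes, final or provisional, of its predecessors. The \emph{load} $b$ is the sum of $b_a$ over the open jobs. Each slot of length $T$ has three steps.
\begin{enumerate}
\item While $b<B$ and $\Gamma_0$ does not stop at the end of the list, append the next job. If $b=0$ afterwards, stop and declare the decision of $\Gamma_0$.
\item If $b\geq B$, issue one request for each open job. If $b<B$, call the slot \emph{short}. In that case, issue $\lfloor B/b\rfloor$ requests for each open job, and a pool of $\lfloor B/(|\mathcal{A}|b_a)\rfloor$ requests for each action $a$.
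\item At the end of the slot, process the open jobs in order. Each consumes its own requests and then those in the pool of its action, until it finishes or they run out. When a job finishes by overruling, delete all later jobs. Discard unconsumed requests without examining them.
\end{enumerate}
An open heavy job has weight $B$, so nothing is appended after it. Step 1 ends almost surely, because each appended job is open with probability at least $\xi$. The load stays below $2B$, so every slot issues weight at most $2B$. The expected cost of $\Gamma'$ equals the expected weight that it issues.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
\textit{Exactness.} A request is assigned to a job before its result is examined. We may thus imagine that each job receives, at its creation, its own infinite sequence of request results, independent given $\theta$. This sequence and the job's internal coins fix its eventual outcome.

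Call a job \emph{genuine} if it is never deleted. Equivalently, all predecessors that are open at its creation will confirm. This depends only on the randomness of jobs created earlier, so the randomness of a genuine job is still fresh. Hence, the genuine jobs form a copy of the reference process. Every open genuine job consumes a request in each slot, and the first open job is always genuine. Therefore, $\Gamma'$ stops almost surely, with the decision of the reference process.

\textit{Classifying the slots.} Call a slot \emph{spoiled} if a genuine bad job is open in it. By Lemma~\ref{lem:bad}, the expected number of spoiled slots is $O(\ln H)$. In an unspoiled slot, all listed jobs are genuine. If such a slot is not short, it issues weight at least $B$, all of which is consumed by genuine jobs. There are at most $W/B$ of these slots, and their total weight is at most $W$.

In an unspoiled short slot, the list is complete and all open jobs are good. All later slots are then unspoiled and short as well. Let $J$ be the length of this final phase.

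\textit{The final phase.} Let $\Delta_t=\sum_{n\,\mathrm{good}}b_{A_n}(R_n-t)^+$. If a good job has $R_n>t$, then either it reads more than $\eps t/4$ samples, or fewer than $\eps t/4$ of its first $t$ requests succeed. By part (c) and \eqref{eq:volley}, both events have exponentially small conditional probability. Since $b_a\leq4c_a$, we obtain $\E[\Delta_t]=O(Ve^{-2\zeta t})$ for some $\zeta>0$.

Let $t_*$ be the least positive integer such that $\Delta_t\leq Be^{-\zeta t}$ for all $t\geq t_*$. Markov's inequality and the union bound give $\P(t_*>t)=O((V/B)e^{-\zeta t})$. Hence, $\E[t_*]=O(\ln(e+V/B))=O(\ln(H/\eta))$.

Suppose that, at the start of a slot in the final phase, every open job has consumed at least $t\geq t_*$ requests. Both the load and the total weight still needed are then at most $\Delta_t$. Each open job receives at least $\lfloor e^{\zeta t}\rfloor$ requests, which is at least $t$ once $t$ exceeds a constant. After $t_*+O(1)$ slots, $t$ therefore doubles in every slot. Once $t\geq\zeta^{-1}\ln|\mathcal{A}|$, we have $\Delta_t\leq B/|\mathcal{A}|$, and the pools finish all jobs. As $\ln|\mathcal{A}|\leq H\ln|\Sigma|$, this takes $O(\ln H)$ doublings. Thus, $\E[J]=O(\ln(H/\eta))$.

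\textit{Conclusion.} Combining these bounds with \eqref{eq:W},
\begin{align*}
\cost(\Gamma')&\leq\E[W]+O(B\ln(H/\eta))\leq\big((1+\eps)^2(K^*+\eps)+O(\eta\ln(e/\eta))\big)V,\\
\delay(\Gamma')/T&\leq\E[W]/B+O(\ln(H/\eta))=O(\eta^{-1}\ln H).
\end{align*}
A small $\eta$, depending only on $\mathcal{F}$ and $K$, makes the first bound at most $KV$.
\end{IEEEproof}

\section{Limits of Concurrency}\label{sec:conv}

We construct a task that a serial test solves with $n$ samples by following the noise down a tree, whereas a fast test needs about $K^*n$ samples. We then make this task the only cheap way to identify $\theta$.

Fix $K<K_1<K_2<K_3<K^*$ and a type $g$ attaining the maximum in \eqref{eq:K}. Let $d=|\Sigma|-1$ and $T=1$. In this section, $\eps$, $\zeta$, and the constants in $O(\cdot)$ depend only on $\mathcal{F}$ and $K_3$, and sums over $\sigma$ exclude $g$.

\subsection{A Dual Description of the Threshold}
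By Proposition~\ref{prop:K}, $\phi_g$ is the supremum of supporting affine functions taken at the rational points. Each has the form $\psi-\vc{\alpha}^T\vc{\beta}$ with $\vc{\alpha}\geq\vc{0}$ and $\psi\geq0$. By monotone convergence, finitely many of them, indexed by $z\in\mathcal{Z}$, satisfy
\[
\E_g\big[\max\nolimits_z\big(\psi_z-\vc{\alpha}_z^T\vc{\ell}(X)\big)\big]>K_3.
\]
Let $Q(x)$ be the first maximizing index. For every type, let $q_\sigma(z)=\P_\sigma(Q(X)=z)$. After discarding indices of probability zero, all these numbers are positive. Since $\E_g[\ell_\sigma(X);Q(X)=z]=q_\sigma(z)$, we can fix $\eps\in(0,1)$ with
\begin{equation}\label{eq:dual}
(1-\eps)\sum_zq_g(z)\psi_z-(1+3\eps)\sum_{z,\sigma}\alpha_{z\sigma}q_\sigma(z)>K_3+3\eps.
\end{equation}

Each affine function gives a bounded potential that one sample lowers by at most one on average.

\begin{lemma}\label{lem:pot}
There are $L\geq1$ and measurable functions $U_z$ such that, with $h_z(\vc{\lambda})\triangleq\vc{\alpha}_z^T\vc{\lambda}\,\ind{\|\vc{\lambda}\|\leq L}$,
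\[
0\leq U_z\leq h_z,\qquad
U_z(\vc{\lambda})\leq1+\E_g[U_z(\vc{\lambda}\,\vc{\ell}(X))],\qquad
U_z(\vc{1})\geq\psi_z-\eps.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pot}.
\end{IEEEproof}

\subsection{A Path-Finding Task}
Let $n$ be large and $1\leq k\leq\sqrt n$. The \emph{nodes} are the strings over $\mathcal{Z}$ of length less than $n$, and the \emph{leaves} are those of length $n$. A \emph{labeling} $\omega$ assigns a type to each node, and a sample at node $v$ has density $f_{\omega(v)}$. A node is \emph{marked} if its type is not $g$. Under the \emph{product law}, each node independently receives each type $\sigma\neq g$ with probability $k/n$, and receives $g$ otherwise.

For a leaf $y$, let $\Pi_z(y)$ be the set of prefixes of $y$ that are followed in $y$ by the letter $z$. We say that $y$ \emph{fits} $\omega$ if, for all $z$ and all $\sigma\neq g$,
\begin{equation}\label{eq:fit}
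|\Pi_z(y)|\geq(1-\eps)nq_g(z),\qquad
|\{v\in\Pi_z(y):\omega(v)=\sigma\}|\leq(1+\eps)kq_\sigma(z).
\end{equation}

The \emph{walker} starts at the root. At each node it takes one sample $X$ and appends the letter $Q(X)$. A \emph{fast algorithm} is any randomized algorithm that takes at most $K_3n$ samples in at most $\sqrt n$ rounds and outputs a leaf. It must list the samples of a round before seeing any of them.

\begin{lemma}\label{lem:tree}
There is $\zeta>0$ such that, under the product law, the walker's leaf fails to fit with probability $O(e^{-\zeta k})$, and the leaf of any fast algorithm fits with probability $O(e^{-\zeta k})$.
\end{lemma}
\begin{IEEEproof}
The type-letter pairs along the walker's path are i.i.d. The two counts in \eqref{eq:fit} are therefore binomial. The first has mean at least $(n-dk)q_g(z)$, and the second has mean $kq_\sigma(z)$. The Chernoff bound gives the first claim.

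Now let $y$ be the output of a fast algorithm. Let $S(v)$ be the number of samples taken at $v$, and let $\vc{\Lambda}(v)$ be the product of $\vc{\ell}$ over them. Define
\[
G\triangleq\sum_z\ \sum_{v\in\Pi_z(y):\,\omega(v)=g}\big(S(v)+U_z(\vc{\Lambda}(v))-U_z(\vc{1})\big).
\]

\textit{Step 1: $G\geq-\eps n$, except with probability $e^{-\Omega(n)}$.}
In each round, consider the deepest sampled node that is a prefix of $y$. Record its position in that round's list and the letter that follows it in $y$, or record that no such node exists. Given the list, this record tells which nodes of the round lie on the path and which letter follows each of them. There are at most $((K_3n+1)|\mathcal{Z}|)^{\sqrt n}=e^{o(n)}$ sequences of records.

Fix $\omega$ and an arbitrary sequence of records, and go through the samples in order. Suppose that a sample $X$ is taken at an unmarked node which the record of the current round places on the path, followed by $z$. Let $\vc{\lambda}$ be the product of $\vc{\ell}$ over the earlier samples at this node. Give the sample the score $1+U_z(\vc{\lambda}\,\vc{\ell}(X))-U_z(\vc{\lambda})$. Give all other samples the score zero, including those in a round whose record is invalid.

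With the records fixed, the scoring rule of a sample is known before the sample is drawn. By Lemma~\ref{lem:pot}, the scores are bounded and have nonnegative conditional means. There are at most $K_3n$ of them. By the Azuma-Hoeffding inequality, their sum is below $-\eps n$ with probability $e^{-\Omega(n)}$. For the true sequence of records, the sum telescopes to $G$. A union bound over all sequences proves Step 1.

\textit{Step 2: a fitting path retains too much likelihood.}
Suppose that $y$ fits and $G\geq-\eps n$. The path has at most $2dk=o(n)$ marked nodes, and $\sum_vS(v)\leq K_3n$. For large $n$, Lemma~\ref{lem:pot}, \eqref{eq:fit}, and \eqref{eq:dual} give
\begin{align*}
\frac1n\sum_z\sum_{v\in\Pi_z(y)}h_z(\vc{\Lambda}(v))
&\geq(1-\eps)\sum_zq_g(z)\psi_z-K_3-3\eps\\
&>(1+3\eps)\sum_{z,\sigma}\alpha_{z\sigma}q_\sigma(z).
\end{align*}
Consequently, some pair $(z,\sigma)$ satisfies
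\begin{equation}\label{eq:excess}
\frac1n\sum_{v\in\Pi_z(y):\,\|\vc{\Lambda}(v)\|\leq L}\Lambda_\sigma(v)>(1+3\eps)q_\sigma(z).
\end{equation}

\textit{Step 3: such a path rarely fits.}
Condition on the algorithm's seed and samples. They determine $y$ and whether \eqref{eq:excess} holds for some pair. Suppose that it does, and fix that pair. The likelihood factorizes over the nodes, so the types remain independent. A node with $\|\vc{\Lambda}(v)\|\leq L$ has type $\sigma$ with conditional probability
\[
\frac{(k/n)\Lambda_\sigma(v)}{1-dk/n+(k/n)\sum_{\sigma'}\Lambda_{\sigma'}(v)}
\geq\frac{(k/n)\Lambda_\sigma(v)}{1+dLk/n}.
\]
For large $n$, the second count in \eqref{eq:fit} thus has conditional mean at least $(1+2\eps)kq_\sigma(z)$. By the Chernoff bound, $y$ fits with conditional probability $e^{-\Omega(k)}$. Adding the probability in Step 1 completes the proof.
\end{IEEEproof}

There are far too many labelings to use them all as hypotheses. However, an algorithm meets only $O(k)$ marked nodes, so a small set of labelings behaves in the same way.

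\begin{lemma}\label{lem:small}
There is a list $\Omega$ of $2^j$ labelings, with $j=\Theta(k\ln n)$, such that both bounds of Lemma~\ref{lem:tree} hold when $\omega$ is uniform on $\Omega$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:small}.
\end{IEEEproof}
Let $\pi=O(e^{-\zeta k})$ be a common upper bound on these two probabilities.

\subsection{The Hard Instance}
We first reduce policies, which may stagger and cancel their attempts, to algorithms that work in rounds.

\begin{lemma}\label{lem:rounds}
Suppose that all latencies equal $1$, and let $\upsilon\in(0,1)$. Any policy can be simulated by an algorithm that works in rounds and pays $w_a$ per sample of $a$. If the policy stops at time $D$, the algorithm uses at most $D/\upsilon+1$ rounds and pays at most $1/(1-\upsilon)$ times as much.
\end{lemma}
\begin{IEEEproof}
In round $i$, take a sample for each attempt that is launched in $[(i-1)\upsilon,i\upsilon)$ and reaches age $1-\upsilon$. These attempts are determined by the samples returned before time $(i-1)\upsilon+1$, all of which belong to earlier rounds. The policy pays at least $(1-\upsilon)w_a$ for each such attempt of $a$.
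\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
The hypotheses are the binary strings of length $2j$. The last $j$ bits of $\theta$ select a labeling $\omega_\theta$ from $\Omega$. Fix a type $\sigma_1\neq g$ and a small constant $\chi\in(0,\delta/2)$. All latencies equal $1$, and there are two kinds of actions.
\begin{itemize}
\item Each node $v$ is an action with type $\omega_\theta(v)$ and price $1$.
\item For each leaf $y$ and binary string $x$ with $1\leq|x|\leq2j$, there is a \emph{gate} $(y,x)$ with price $\chi n2^{-|x|/2}$. Its type is $\sigma_1$ if $y$ fits $\omega_\theta$ and $x$ is a prefix of $\theta$. Otherwise, its type is $g$.
\end{itemize}
We choose $\chi$ first, then a constant $k$ that makes $\pi/\chi$ small, and then let $n$ grow.

\textit{The optimal cost.} Run the walker to obtain $y$, and then recover $\theta$ bit by bit. Given the first $i-1$ bits $x$, sample the gate $(y,x0)$ $O(i+\ln(1/\chi))$ times, which identifies its type with error probability at most $\chi2^{-i}$. This test costs $(1+O(\chi\ln(1/\chi)))n$ and errs with probability at most $\pi+\chi\leq2\chi$. Running it with probability $(1-\delta)/(1-2\chi)$, and guessing otherwise, meets the error constraint. For small $\chi$, therefore,
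\[
K\OPT(\delta)\leq K_1(1-\delta)n.
\]
Also, $\OPT(\delta)>0$ for large $n$ by Lemma~\ref{lem:serial}, since a feasible test must take a sample with probability at least $1-\delta-2^{-2j}$.

\textit{A fast policy succeeds within hard limits.} Suppose that $p_e(\Gamma)\leq\delta$, $\cost(\Gamma)\leq K\OPT(\delta)$, and $\delay(\Gamma)\leq n^{1/3}$. Apply Lemma~\ref{lem:rounds} with $1-\upsilon=K_1/K_2$. Abort the resulting algorithm before any round that would take its cost above $K_3n$ or its number of rounds above $\sqrt n$. By Markov's inequality, it aborts with probability at most $(1-\delta)K_2/K_3+o(1)$. It is therefore correct with probability at least
\begin{equation}\label{eq:succ}
(1-\delta)(1-K_2/K_3)-o(1).
\end{equation}

\textit{Success within these limits is rare.} Consider the \emph{blind run} of the same algorithm, in which all gate samples are drawn from $f_g$. It can be coupled to coincide with the real run unless it samples a gate whose true type is $\sigma_1$.

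The blind run and the last $j$ bits of $\theta$ are jointly independent of the first $j$ bits. The blind decision is thus correct with probability at most $2^{-j}$. Moreover, given the blind run and the last $j$ bits, a gate $(y,x)$ has type $\sigma_1$ with probability at most
\[
\ind{y\text{ fits }\omega_\theta}\,2^{-\min\{|x|,j\}}\leq\ind{y\text{ fits }\omega_\theta}\,\frac{w_{(y,x)}}{\chi n}.
\]
Define a fast algorithm that simulates the blind run, selects each of its gate samples with probability $w_{(y,x)}/(K_3n)$, and outputs the leaf of the selected gate. With the remaining probability, it outputs any leaf. Its output fits with probability at most $\pi$. By the union bound, the blind run samples a gate of type $\sigma_1$ with probability at most $K_3\pi/\chi$.

The real run is therefore correct with probability at most $2^{-j}+K_3\pi/\chi$. For a large constant $k$ and all large $n$, this contradicts \eqref{eq:succ}. Hence, $\delay(\Gamma)>n^{1/3}$. The instance has $2^{2j}=n^{O(k)}$ hypotheses, so taking $n$ to be a small fixed power of $H$ proves the first claim.

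\textit{Equal prices.} Give every gate price $1$, and take $k=\Theta(\ln n)$ large enough that $\pi\leq n^{-2}$. Then $j=O(\ln^2n)$, so the serial test spends only $o(n)$ on gates. The bound on $\OPT(\delta)$ and \eqref{eq:succ} still hold. Selecting each gate sample with probability $1/(K_3n)$ now bounds the success probability by $2^{-j}+K_3n\pi=o(1)$. Again $\delay(\Gamma)>n^{1/3}$, and there are $e^{O(\ln^2n)}$ hypotheses. This proves the second claim.
\end{IEEEproof}

\section{Conclusion}

We studied CASHT with concurrent actions, where cost and delay are separate resources. For any finite noise family satisfying (A1) and uninformative latencies, their worst-case tradeoff has a sharp transition at the cost factor $K^*$ in \eqref{eq:K}. Above it, every test can be run exactly in time $O(T\log H)$ by drafting its samples and checking them in parallel. Below it, some instances require delay polynomial in $H$, whatever policy is used.

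Our results leave the case $K=K^*$ open. The hard instances have $e^{\Theta(n)}$ actions, and we do not know whether the threshold is smaller when $|\mathcal{A}|$ is polynomial in $H$. Finally, Theorem~\ref{thm:ach} accelerates a given test. It does not address the computational problem of finding a cheap one.

\appendices
\section{Miscellaneous Proofs}

\subsection{Proof of Lemma~\ref{lem:serial}}\label{app:serial}
Consider the $i$th attempt of action $a$. Condition on $\theta$, the seed of $\Gamma$, all samples, and all other latencies. These determine whether the attempt is launched, and the age $t\leq T$ at which it is canceled if it has not returned. By (A2), a launched attempt returns with conditional probability $F_a(t)$. Its conditional expected cost is $w_a\E[\min\{C_a,t\}]\geq c_aF_a(t)$. Summing over $a$ and $i$ gives $\cost(\Gamma)\geq\sum_ac_a\E[N_a]$, where $N_a$ counts the returned attempts of $a$. The serial test simulates $\Gamma$, generates the latencies itself, and takes a real sample whenever an attempt returns.

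\subsection{Proof of Proposition~\ref{prop:K}}\label{app:K}
Monotonicity is clear, and convexity follows by randomizing between stopping times. Let $b=\min\{1,\min_\sigma\beta_\sigma\}$. By \eqref{eq:nu}, $\nu_b$ is feasible, so
\begin{equation}\label{eq:phibound}
\phi_g(\vc{\beta})\leq\E_g[\nu_b]=O(\ln(e/b)).
\end{equation}
A finite convex function on an open set is continuous. Let $\ell_{\min}(x)=\min\{1,\min_\sigma\ell_\sigma(x)\}$. By (A1), $\E_g[\ell_{\min}(X)^{-s_0}]<\infty$, so \eqref{eq:phibound} gives $K^*<\infty$.

For a feasible $\tau$ of finite mean, \eqref{eq:basic}, Jensen's inequality, and Wald's equation give
\[
\beta_\sigma\geq\E_g[\Lambda_{\tau,\sigma}]\geq\exp\big(-\E_g[\tau]\,\mathcal{D}(f_g\|f_\sigma)\big).
\]
Thus, $\phi_g(\vc{\beta})\geq(\ln(1/\beta_\sigma))^+/\mathcal{D}(f_g\|f_\sigma)$, which yields the lower bound. This bound exceeds $1$ because $\ln(f_g/f_\sigma)$ is negative with positive probability.

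For the binary symmetric channel, the lower bound equals $(1-p)/(1-2p)$. With probability $p$, we have $\ell(X)>1$, and $\tau=0$ is feasible. Otherwise, $\ell(X)=p/(1-p)$. The corresponding $\nu_b$ is the first time that the samples agreeing with $g$ outnumber the others, and its mean is $1/(1-2p)$. The lower bound is therefore attained.

\subsection{Proof of Lemma~\ref{lem:draft}}\label{app:draft}
\textit{The check.} Let $\xi\in(0,1/4]$. For a draft $z$, obtain $\vc{\beta}(z)$ by rounding each component of $(1-2\xi)\vc{\ell}(z)$ down to an integer power of $1-\xi$. For each of the countably many resulting vectors $\vc{\beta}$, fix a feasible stopping time $\tau(\vc{\beta})$ with mean at most $\phi_g(\vc{\beta})+\xi$. Let
\[
\tau_z=\min\big\{\tau(\vc{\beta}(z)),\ \nu_{\xi\ell_{\min}(z)}\big\}.
\]
By \eqref{eq:nu}, for $\sigma\neq g$,
\begin{equation}\label{eq:check}
\P_\sigma(\tau_z<\infty)\leq(1-\xi)\ell_\sigma(z),\qquad
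\P_g(\tau_z>t)\leq|\Sigma|\,(\xi\ell_{\min}(z))^{-1/2}\rho^t.
\end{equation}
Also, $\E_g[\tau_Z]\leq\E[\phi_g((1-3\xi)\vc{\ell}(Z))]+\xi$. By continuity, \eqref{eq:phibound}, and dominated convergence, we can fix $\xi$ so that this is at most $K^*+\eps$ for every $g$.

Let $t_z$ be the least $t$ for which the second bound in \eqref{eq:check} is at most $\mu$. Then $\E[t_Z]=O(\ln(e/\mu))$. With probability $\mu$, the procedure overrules without checking. Otherwise, it reads $\min\{\tau_Z,t_Z\}$ samples, and confirms exactly when $\tau_Z\leq t_Z$.

Let $r_\sigma(z)$ be the probability of confirming the draft $z$ under type $\sigma$. Then
\[
\mu\leq1-r_g(z)\leq2\mu,\qquad r_\sigma(z)\leq(1-\xi)\ell_\sigma(z)\quad(\sigma\neq g).
\]
Moreover, $r_g(z)\geq(1-\mu)^2>0$, so every $r_\sigma(z)$ is positive by mutual absolute continuity.

\textit{The correction.} Under type $\sigma$, the confirmed outputs have subdensity $f_gr_\sigma$. The missing part, $f_\sigma-f_gr_\sigma$, is proportional to $f_\sigma u_\sigma$, where
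\[
u_g(x)=\frac{1-r_g(x)}{4\mu},\qquad
u_\sigma(x)=\frac12\Big(1-\frac{r_\sigma(x)}{\ell_\sigma(x)}\Big)\quad(\sigma\neq g).
\]
All these values lie in $[\xi/2,1/2]$. To overrule, the procedure repeatedly reads a fresh sample $X$ and accepts it as $Y$ with probability $u_\sigma(X)$.

This coin can be tossed without knowing $\sigma$. Let $\hat\sigma$ be the maximum likelihood estimate from $t_0$ further samples, and let $\mathbf{M}$ be the matrix with entries $\P_\sigma(\hat\sigma=\sigma')$. As $t_0\to\infty$, $\mathbf{M}$ tends to the identity. Fix $t_0$ so that $\mathbf{M}^{-1}$ maps $[\xi/2,2/3]^\Sigma$ into $[0,1]^\Sigma$. Accept $X$ with probability $[\mathbf{M}^{-1}\vc{u}(X)]_{\hat\sigma}$. Its average over $\hat\sigma$ is $[\mathbf{M}\mathbf{M}^{-1}\vc{u}(X)]_\sigma=u_\sigma(X)$, as required. The correction reads at most $2(t_0+1)/\xi$ samples on average.

\textit{The properties.} The two subdensities are positive and sum to $f_\sigma$, which proves (a). The bounds on $r_\sigma$ give the first two claims of (b). The third holds because overruling requires a sample and $\P_\sigma(S\geq1)$ does not depend on $\sigma$.

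On confirmation, $S=\tau_Z$, which gives the mean in (c). For the tail, the second bound in \eqref{eq:check} remains valid when its right side is raised to the power $\min\{1,2s_0\}$. Averaging over $Z$ then gives an exponential bound, by (A1). Finally, given $Z=z$, the check reads at most $t_z$ samples, and under $g$ it leads to overruling with probability at most $2\mu$. Together with the bound on the correction, this proves (d).

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
Let $U_z(\vc{\lambda})$ be the infimum of $\E_g[\tau+h_z(\vc{\lambda}\,\vc{\Lambda}_\tau)]$ over bounded stopping times. By backward induction, it is the decreasing limit of the functions $U^{(0)}=h_z$ and
\[
U^{(i+1)}(\vc{\lambda})=\min\big\{h_z(\vc{\lambda}),\ 1+\E_g[U^{(i)}(\vc{\lambda}\,\vc{\ell}(X))]\big\}.
\]
This gives measurability and the first two properties.

Let $\bar\nu$ be the least $t$ such that $\|\vc{\Lambda}_{t'}\|\leq1$ for all $t'\geq t$. By \eqref{eq:basic}, $\E_g[\bar\nu]<\infty$. Given a bounded $\tau$, let $\tau'=\tau$ if $\|\vc{\Lambda}_\tau\|\leq L$. Otherwise, let $\tau'$ be the first later time at which $\|\vc{\Lambda}_t\|\leq1$, in which case $\tau'\leq\bar\nu$. By \eqref{eq:basic}, $\tau'$ is feasible for $\vc{\beta}=\E_g[\vc{\Lambda}_{\tau'}]$, so $\E_g[\tau']\geq\phi_g(\vc{\beta})\geq\psi_z-\vc{\alpha}_z^T\vc{\beta}$. Hence,
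\[
\psi_z\leq\E_g[\tau+h_z(\vc{\Lambda}_\tau)]+\E_g\big[\bar\nu+\vc{\alpha}_z^T\vc{1};\ \sup\nolimits_t\|\vc{\Lambda}_t\|>L\big].
\]
The last term does not depend on $\tau$, and it vanishes as $L\to\infty$ by dominated convergence. Choose $L$ so that it is at most $\eps$ for every $z$.

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}
Let $m=\lceil(K_3+1)n\rceil$. Choose an integer $k'=O(k)$ with $\P(\mathrm{Bin}(m,dk/n)\geq k')\leq e^{-k}$. A \emph{pattern} specifies the types of at most $m$ nodes, of which at most $k'$ are marked. There are $e^{O(n^2)}$ patterns. Under the product law, each has probability at least $(k/n)^{k'}(1-dk/n)^m=n^{-O(k)}$.

Draw $2^j$ independent labelings from the product law. The frequency of a given pattern exceeds twice its probability with probability at most $\exp(-2^jn^{-O(k)})$. For a suitable $j=\Theta(k\ln n)$, the union bound gives a list $\Omega$ in which this happens for no pattern.

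Each event in Lemma~\ref{lem:tree} is decided by a randomized procedure that reads at most $m$ types exactly. It generates the samples from the types it reads, and then reads the path to check \eqref{eq:fit}. Halt this procedure when it meets its $k'$th marked node, and count that as an occurrence of the event. Under the product law, this adds at most $e^{-k}$ to the probability. For each fixed seed, the enlarged event is a disjoint union of patterns. Its probability under $\Omega$ is thus at most twice its probability under the product law. Taking $\zeta\leq1$ gives the claim.

\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}
Take unit prices and latencies, $T=1$, and $\mathcal{H}=\{1,\dots,H\}$. Fix two types. Action $a\in\{1,\dots,H-1\}$ has the first type if $\theta\leq a$ and the second otherwise. As in the proof of Theorem~\ref{thm:conv}, $\OPT(\delta)>0$ for large $H$. The coin of Appendix~\ref{app:draft} turns $O(1)$ samples into a comparison that errs with probability $1/3$. Binary search with independent errors of this kind succeeds with probability $1-\delta$ after $O(\ln(H/\delta))$ comparisons \cite{Feige}. Thus, $\OPT(\delta)=O(\ln H)$.

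Apply Lemma~\ref{lem:rounds} with $\upsilon=1/2$, and then Markov's inequality. With probability at least $(1-\delta)/2$, the resulting algorithm is correct within $m=O(\ln H)$ samples and $r=O(\delay(\Gamma)+1)$ rounds. Give it noiseless answers, let it add the noise itself, and fix its seed so that this probability does not decrease.

A round with $m_i$ queries has at most $m_i+1$ possible results, which we number from $0$ to $m_i$. A run within the limits is then described by $r$ nonnegative integers with sum at most $m$. Each run is correct for at most one hypothesis, so
\[
(1-\delta)H/2\leq\binom{m+r}{r}\leq\big(e(1+m/r)\big)^r.
\]
Since $m=O(\ln H)$, this forces $r=\Omega(\ln H)$.

\begin{thebibliography}{99}
\bibitem{Wald} A. Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol. 16, no. 2, pp. 117--186, 1945.
\bibitem{Chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, no. 3, pp. 755--770, 1959.
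\bibitem{NJ} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, no. 6, pp. 2703--2738, 2013.
\bibitem{Nitinawarat} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 10, pp. 2451--2464, 2013.
\bibitem{Gan} K. Gan, S. Jia, and A. Li, ``Greedy approximation algorithms for active sequential hypothesis testing,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{VCG} G. Vershinin, A. Cohen, and O. Gurewitz, ``On cost-aware designs for sequential hypothesis testing,'' arXiv:2512.19067, 2025.
\bibitem{Li} G. Li, A. Liang, M. Liu, M. Lei, S. Jasin, F. Yang, and P. Baxi, ``Sequential sampling for binary classification: Two LLMs are (almost) all you need,'' arXiv:2604.01086, 2026.
\bibitem{Lorden} G. Lorden, ``Asymptotic efficiency of three-stage hypothesis tests,'' \emph{Ann. Statist.}, vol. 11, no. 1, pp. 129--140, 1983.
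\bibitem{Bartroff} J. Bartroff, ``Asymptotically optimal multistage tests of simple hypotheses,'' \emph{Ann. Statist.}, vol. 35, no. 5, pp. 2075--2105, 2007.
\bibitem{GoyalSaks} N. Goyal and M. Saks, ``Rounds vs.\ queries tradeoff in noisy computation,'' \emph{Theory of Computing}, vol. 6, pp. 113--134, 2010.
\bibitem{GGN} R. Ghuge, A. Gupta, and V. Nagarajan, ``The power of adaptivity for stochastic submodular cover,'' in \emph{Proc. ICML}, 2021, arXiv:2106.16115.
\bibitem{EKM} H. Esfandiari, A. Karbasi, and V. Mirrokni, ``Adaptivity in adaptive submodularity,'' in \emph{Proc. COLT}, 2021, arXiv:1911.03620.
\bibitem{Leviathan} Y. Leviathan, M. Kalman, and Y. Matias, ``Fast inference from transformers via speculative decoding,'' in \emph{Proc. ICML}, 2023.
\bibitem{RobbinsSiegmund} H. Robbins and D. Siegmund, ``The expected sample size of some tests of power one,'' \emph{Ann. Statist.}, vol. 2, no. 3, pp. 415--436, 1974.
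\bibitem{KeaneOBrien} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol. 4, no. 2, pp. 213--219, 1994.
\bibitem{Feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, no. 5, pp. 1001--1018, 1994.
\bibitem{BDB} S. Ben-David and E. Blais, ``A tight composition theorem for the randomized query complexity of partial functions,'' in \emph{Proc. IEEE FOCS}, 2020.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao, ``How to compress interactive communication,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, no. 1, pp. 211--219, 1993.
\bibitem{ABK} S. Aaronson, S. Ben-David, and R. Kothari, ``Separations in query complexity using cheat sheets,'' in \emph{Proc. ACM STOC}, 2016.
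\bibitem{LSZ} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol. 47, no. 4, pp. 173--180, 1993.
\end{thebibliography}

\end{document}
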